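\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Logarithmically many devices suffice against\\ non-signalling memory attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Key distribution can be secured against an adversary who obeys only the non-signalling principle, but the known protocols with a positive rate need a new pair of isolated devices for every entangled pair. We prove that $O(\log(\ell/\delta))$ isolated devices with arbitrary memory suffice to produce $\ell$ key bits with composable error $\delta$, at a constant rate and under constant noise. The key is released round by round, and the adversary may see it and then send new states and instructions to the devices. The devices must remain unable to send signals, must serve only this protocol, and must be retired at the first abort. Under white noise, and for $2^{-\ell}\le\delta\le 1/16$, the number of devices is optimal up to a constant factor among protocols that end with linear or two-universal hashing. We also show that any protocol without a pre-shared secret, in which a party uses $k$ devices at most $L$ times each and honest devices are accepted with probability $p$, has error at least $\frac{p}{4}(2L+1)^{-k}$.
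\end{abstract}

\section{Introduction}

\subsubsection*{Key distribution from non-signalling}

In device independent key distribution, Alice and Bob create a secret key with devices that may have been built by the adversary, Eve. Barrett, Hardy and Kent \cite{BHK} discovered that the security of such a protocol need not rely on quantum theory. A Bell violation, together with the assumption that certain systems cannot signal, is enough.

Protocols with a positive rate and constant noise tolerance were then given by Masanes \cite{Masanes}, by H\"anggi, Renner and Wolf \cite{HRW}, and by Masanes et al.\ \cite{MRCWB}. Their proofs assume that no measurement can signal to any other. A device that is used twice can remember its first use, so every measurement needs its own isolated device. The amount of hardware is therefore proportional to the length of the key.

Against quantum adversaries one device per party suffices for a single session \cite{VV}. The same is true against non-signalling adversaries who have no long-term non-classical memory \cite{PMLA}. Against general non-signalling adversaries, Barrett, Colbeck and Kent \cite{BCKtwo} gave a two-device protocol, but its rate and its noise tolerance vanish with the error.

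\subsubsection*{Memory attacks}

The obstacle is privacy amplification, the step that hashes a partially secret string into a secret one. It fails if signalling is unrestricted within each laboratory \cite{HRWimp}. Arnon-Friedman and Ta-Shma \cite{AT} studied the constraints obeyed by a device with memory, where past measurements can influence future ones but not conversely. For chained Bell correlations, they showed that Eve can learn any hash of $n$ successive outputs with advantage $\Omega(1/n)$. Salwey and Wolf \cite{SW} found stronger attacks. Ramanathan, Liu and Wu \cite{RLW} proved that min-entropy does accumulate in this setting, and asked how far the negative results on hashing can be extended or circumvented.

A second problem appears when devices stay in service after producing a key. They can leak that key through later public messages, or through the time at which they cause an abort \cite{BCKmem}. Proposed defences include encrypting the discussion and using several isolated devices \cite{BCKmem,MS}. Their handling of the abort relies on the fact that, in quantum theory, a short leak can be paid for by shortening the key a little. This is not available to us. With non-local boxes, one leaked bit can let Eve evaluate a Boolean function of a device's whole history, chosen afterwards \cite{vanDam,BCKtwo}.

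\subsubsection*{The number of devices}

We ask how many isolated devices with memory are needed for efficient key distribution against non-signalling adversaries. We show that the number can be reduced from linear to logarithmic.

In our protocol each party has $k$ devices and uses all of them once per round. Suppose that the honest devices have chained Bell value at most $I$ and bit error rate at most $Q<1/2$. For any positive
\begin{equation}\label{eq:rate}
R<1-\log(1+I)-h(Q),
\end{equation}
where $h$ is the binary entropy and logarithms are in base 2, and for large enough $k$, every successful round yields at least $Rk$ key bits. The total error over $L$ rounds is $L^2\,2^{-\Omega(k)}$ (Theorem \ref{thm:main}). The same devices can thus be used for exponentially many rounds. Eve may see each key as soon as it is produced and may reprogram the devices between rounds. No pre-shared secret is needed beyond an authenticated channel. We do assume that the devices can never send signals, that they serve only this protocol, and that they are retired at the first abort.

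For the CHSH inequality, (\ref{eq:rate}) is the rate that \cite{HRW} obtained with a new pair of devices for every measurement. With three Bell settings per party and depolarising noise, the rate is positive for $Q\le4.7\%$. Without noise it approaches one bit per entangled pair as the number of settings grows.

We also prove two converses. Under white noise, a protocol that obtains $\ell$ bits by linear or two-universal hashing needs $\Omega(\log(\ell/\delta))$ devices to reach an error $\delta\in[2^{-\ell},1/16]$, whatever discussion precedes the hashing (Theorem \ref{thm:hash}). Our protocol is in this class and meets the bound. For arbitrary protocols without a pre-shared secret that accept honest devices with constant probability, the error is $\Omega((2L+1)^{-k})$, even without noise (Theorem \ref{thm:all}). For $k=1$ this extends the $\Omega(1/n)$ barrier of \cite{AT} from hash functions to all such protocols.

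\section{Preliminaries}

\subsubsection*{Chained Bell inequalities}

Fix $N\ge2$. One use of a pair of devices takes inputs $u\in\{0,2,\dots,2N-2\}$ and $v\in\{1,3,\dots,2N-1\}\cup\{*\}$, and returns bits $x,y$. A \emph{Bell error} occurs if $|u-v|=1$ and $x\ne y$, or if $(u,v)=(0,2N-1)$ and $x=y$. Let $I_N$ be the sum, over these $2N$ input pairs, of the probability of a Bell error. Local systems have $I_N\ge1$ \cite{BC}, and $N=2$ is the CHSH case. The \emph{bit error rate} is the probability that $x\neq y$ on inputs $(0,*)$.

A maximally entangled pair of qubits mixed with a fraction $\varepsilon$ of white noise achieves $I_N=N\left(1-(1-\varepsilon)\cos\frac{\pi}{2N}\right)$ and bit error rate $\varepsilon/2$.

\subsubsection*{Non-signalling systems}

There are $k$ pairs of devices, indexed by $d\in[k]$, and $L$ rounds, indexed by $t\in[L]$. We call $(d,t)$ a \emph{cell}. The arrays of Alice's inputs and outputs are $u,x$, and those of Bob are $v,y$. All alphabets are finite.

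\begin{defn}\label{def:tons}(Time-ordered non-signalling).
A real function $P(x,y|u,v)$ is \emph{time-ordered non-signalling} if, for each of the $2k$ devices and each $t\in[L]$, its sum over the outputs of that device in rounds $t,\dots,L$ does not depend on the inputs of that device in rounds $t,\dots,L$. It is a \emph{system} if it is also a conditional probability distribution.
\end{defn}

For $k=1$ these are the conditions of \cite{AT}. For $L=1$ they are the conditions of \cite{HRW}, and we then simply say \emph{non-signalling}.

\subsubsection*{Non-signalling adversaries}

Alice and Bob have private randomness, trusted classical computers and an authenticated public channel. After the measurements of round $t$ they hold a discussion, and either abort or output keys. Let $w_t$ be the \emph{record} of the round, consisting of the discussion and both keys. As usual for composable security, Eve receives the record and finally outputs a bit $z$.

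\begin{defn}\label{def:adv}(Adversary).
An adversary is a conditional distribution $P(x,y,z|u,v,w)$, with $w=(w_1,\dots,w_L)$, such that:
\begin{enumerate}
\item For all fixed $z$ and $w$, it is time-ordered non-signalling.
\item For every $t$, the marginal distribution of the devices' outputs in rounds $1,\dots,t$ does not depend on $w_t,\dots,w_L$.
\end{enumerate}
The adversary is \emph{passive} if $\sum_zP(x,y,z|u,v,w)$ does not depend on $w$.
\end{defn}

The first condition says that nothing leaves a device except its outputs. The second allows Eve to send the devices anything she likes, on the basis of the records she has already seen. Her intermediate measurements are absorbed into $P$. Passive adversaries are those of \cite{AT,HRW}.

Let $\omega$ denote the random choices of Alice and Bob, including the inputs. A run $(\omega,x,y,z)$ has probability $\Pr(\omega)P(x,y,z|u,v,w)$, where $w$ is computed from $(\omega,x,y)$. We will use the following consequence of Definition \ref{def:adv}. Suppose that each $w_i$ depends on no outputs later than round $i$. Then summing $P$ over $z$, and then over the outputs of rounds $L,L-1,\dots,t+1$ in this order, leaves
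\begin{equation}\label{eq:causal}
P(x_{\le t},y_{\le t}\,|\,u_{\le t},v_{\le t},w_{<t}).
\end{equation}

\begin{defn}\label{def:sec}(Security).
The \emph{real} experiment runs the protocol. The \emph{ideal} experiment does the same, but whenever keys are output, both are replaced in the record by one fresh uniform string. The protocol is \emph{$\delta$-secure} if, for every adversary, the probabilities of $z=1$ in the two experiments differ by at most $\delta$.
\end{defn}

This covers both the secrecy of the keys and their equality.

\section{Main results}

\subsubsection*{The protocol}

We first explain the idea. Within one round the $2k$ devices cannot signal to each other, even given their past. We therefore hash across devices and never across time, which avoids the attack of \cite{AT}. The difficulty is to keep an old key secret while the devices go on running. We arrange that, up to a small error, everything published later depends on the outputs of only a small fraction of the devices, however long the protocol runs. There are three sources of leakage.

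The first is the test. If a fresh sample were tested in every round, every device would eventually influence the decision to abort. Instead, Bob chooses a small secret set $T$ of pairs once, and only ever tests pairs in $T$. This resembles the watchlists used in secure computation \cite{IPS}. He learns Alice's outputs on these pairs through error correction, so Alice need not know $T$.

The second is error correction. In a round that passes the test, Alice's syndromes are nearly uniform, for the same reason that her key is. They therefore say nothing about the past.

The third is the round that fails the test. All the devices may misbehave in it, and Bob needs syndromes before he can notice. Alice therefore starts with the syndromes of a small random set $W_t$ of pairs, and sends the rest only after Bob's approval. An abort happens only once, so only one such set is exposed.

We now fix the parameters. Let $\eta\le1/4$ be a small constant with $1/\eta$ an integer. Alice's input to a device is $0$ with probability $1-\eta/2$, and otherwise uniform among her settings. Bob's input is $*$ with probability $1-\eta/2$, and otherwise uniform among the odd settings. Call the joint distribution $\pi$. The \emph{score} of one use of a pair is
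\[
\xi=\frac{\one[\text{Bell error}]}{\pi(u,v)}\in[0,B],\qquad B=\frac{4N^2}{\eta^2}.
\]
Its expectation is $I_N$. Let $g\ge B^2\ln(4B)/\eta^4$ be a constant multiple of $1/\eta$, and let $k=gb$. Put
\begin{gather*}
\rho=Q+4\eta,\qquad m'=\lceil(h(\rho)+\eta)b\rceil,\\
m=\lfloor(1-\log(1+I+4\eta)-\eta)b\rfloor,\qquad \lambda=e^{-2\eta^2b}.
\end{gather*}
We assume that $\rho\le1/2$ and $m'<m$. Note that $2^{-\eta b}\le\lambda$.

At the start, Bob privately chooses a uniform set $T\subseteq[k]$ of size $\eta k$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Every pair receives independent inputs from $\pi$. All outputs are collected before the discussion starts.
\item Alice chooses a uniform ordered partition of $[k]$ into blocks $J_1,\dots,J_g$ of size $b$, and independent uniform $m\times b$ binary matrices $M_1,\dots,M_g$. She announces them, together with her inputs. The \emph{hash} of block $j$ is $M_jx_{J_j}$, computed from the outputs of this round. Its first $m'$ bits are its \emph{syndrome}.
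\item Alice announces the syndromes of the first $\eta g$ blocks. Let $W_t$ be the union of these blocks. A \emph{candidate} for block $j$ is a string with the announced syndrome within Hamming distance $\rho b$ of $y_{J_j}$. Bob aborts unless each of these blocks has exactly one candidate and, with the candidates in place of Alice's outputs, the following \emph{test} passes:
\begin{itemize}
\item $|T\cap W_t|\ge\eta^2k/2$;
\item the average score on $T\cap W_t$ is at most $I+\eta$;
\item the fraction of $T\cap W_t$ on which the two outputs differ is at most $Q+2\eta$.
\end{itemize}
He announces only whether he aborts. An abort is permanent.
\item Alice announces the other syndromes. For each block Bob takes the unique candidate, or silently takes $y_{J_j}$ if there is no unique one. Each party outputs the last $m-m'$ bits of the hash of each of its $g$ strings.
\end{enumerate}
For the analysis we let the random choices and the measurements continue after an abort, with empty records.

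\subsubsection*{Security}

The only property of the Bell inequality that we need is that the bias of a parity is bounded by a product of scores. For one pair this goes back to \cite{BHK,BKP}, and for $N=2$ it is a form of the XOR lemma of \cite{HRW}.

\begin{lem}\label{lem:xor}
Let $p(x,y|u,v)$ be a non-negative non-signalling function for one round of a set $D$ of pairs, not necessarily normalised. For all $S\subseteq D$ and all inputs $u,v$,
\[
\Big|\sum_{x,y}(-1)^{\sum_{d\in S}x_d}\,p(x,y|u,v)\Big|\le\Xi_S(p):=\mathop{\E}_{(u',v')\sim\pi^{D}}\ \sum_{x,y}p(x,y|u',v')\prod_{d\in S}\xi_d ,
\]
where $\xi_d$ is the score of $(x_d,y_d,u'_d,v'_d)$.
\end{lem}

A proof is given in Appendix \ref{app:xor}.

Bob's decision seems to depend on all of $W_t$, because decoding may fail. The next lemma removes this dependence. The \emph{true test} is the test of Step 3 evaluated on Alice's actual outputs. In the \emph{clean} experiment, Bob aborts exactly when the true test fails, and otherwise outputs Alice's key.

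\begin{lem}\label{lem:clean}
For every adversary, the joint distributions of the run and its record in the real and clean experiments are within variational distance $2gL\lambda$.
\end{lem}

Lemma \ref{lem:clean} is proven in Appendix \ref{app:clean}.

We now replace the hashes by uniform strings, starting from the last one. Order the $gL$ blocks by round, and by index within a round. For $0\le i\le gL$, let $H_i$ be the clean experiment with the following change: the hash of each block after the $i$'th is replaced by a fresh uniform string, provided that its round passes the true test. The syndromes sent in a failing round are never replaced.

\begin{lem}\label{lem:block}
For every adversary and every $i\in[gL]$, the probabilities of $z=1$ in $H_i$ and $H_{i-1}$ differ by at most $L\lambda$.
\end{lem}

This is the central step, and it is proven in Appendix \ref{app:block}. It also explains the blocks. The bound that we get from Lemma \ref{lem:xor} multiplies the probability of a misleading test by a factor exponential in the size of the hashed set. That set must therefore be much smaller than the tested sample.

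\begin{thm}\label{thm:main}
Let $N\ge2$, $I\ge0$, $0\le Q<1/2$ and $0<R<1-\log(1+I)-h(Q)$. There are constants $c>0$ and $k_0$ such that, for every $k\ge k_0$, there is a protocol with $k$ devices per party with the following properties for every number $L$ of rounds.
\begin{enumerate}
\item Each round before an abort outputs at least $Rk$ key bits.
\item The protocol is $L^22^{-ck}$-secure against all adversaries of Definition \ref{def:adv}.
\item If all uses of all pairs are independent, each with $I_N\le I$ and bit error rate at most $Q$, then the protocol aborts with probability at most $L^22^{-ck}$.
\end{enumerate}
In particular, for $\delta\le1/2$, a key of $\ell$ bits with error $\delta$ can be produced with $k=O(\log(\ell/\delta))$ devices per party and at most $\ell/R+k$ uses of pairs.
\end{thm}

\begin{proof}
Choose $\eta$ so small that $\rho\le1/2$ and $1-\log(1+I+4\eta)-h(\rho)-2\eta>R$. Put $b=\lfloor k/g\rfloor$ and run the protocol on $gb$ of the pairs. For large $k$ we have $g(m-m')\ge Rk$.

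Since $H_{gL}$ is the clean experiment, Lemmas \ref{lem:clean} and \ref{lem:block} show that, for every adversary, the probabilities of $z=1$ in the real experiment and in $H_0$ differ by at most $3gL^2\lambda$. Given an adversary $P$, let $P'$ be the adversary who overwrites the two keys of each round with one uniform string of her own, and then acts as $P$. The ideal experiment with $P$ is the real experiment with $P'$. In $H_0$ the keys are already fresh uniform strings, so there $P$ and $P'$ give the same distribution of $z$. The protocol is therefore $6gL^2\lambda$-secure.

For honest devices, the expected score is at most $I$ and the outputs differ with probability at most $Q+\eta$. By Hoeffding's inequality \cite{Hoeffding}, the true test fails in a given round with probability at most $e^{-\eta^3gb/2}+2e^{-\eta^4gb/B^2}\le3\lambda$. By Lemma \ref{lem:clean}, the probability of an abort is at most $3L\lambda+2gL\lambda\le6gL^2\lambda$.

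Finally, $6g\lambda\le2^{-ck}$ for a suitable $c>0$ and all large $k$. The last statement follows by taking $L=\lceil\ell/(Rk)\rceil$.
\end{proof}

\subsubsection*{Lower bounds}

For the converses we consider \emph{general protocols}. Each party uses each of its $k$ devices at most $L$ times, in any order, with adaptive and possibly private inputs. The parties share no initial secret and may hold any finite two-way discussion. Its transcript $C$ determines whether they accept. If they do, they output $K_A,K_B\in\{0,1\}^\ell$. Security is as in Definition \ref{def:sec}, with the single record $w=(C,K_A,K_B)$. Both bounds use only passive adversaries.

We say that a general protocol \emph{ends with hashing} if Alice's outputs are bits and one of the following holds.
\begin{itemize}
\item $K_A=f(x)$ for a linear map $f$ over $\mathbb{F}_2$ that is determined by $C$.
\item After the parties have accepted and publicly fixed a set $\mathcal{R}$ of cells, they draw $f$ independently from a two-universal family and announce it, and $K_A=f(x_{\mathcal{R}})$.
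\end{itemize}
Our protocol is of the first kind if we concatenate its keys and accept when no round aborts.

Following \cite{SW}, we let Eve know in which cells the devices output noise. In a long run, there is eventually a parity, determined by the key and by earlier outputs, all of whose cells are noisy. Eve can check this parity.

\begin{thm}\label{thm:hash}
Let $\varepsilon>0$, and let the honest devices behave in each cell as an independent copy of $(1-\varepsilon)P_0+\varepsilon\,\mathcal{U}$, where $P_0$ is any non-signalling system with binary outputs and $\mathcal{U}$ outputs two independent uniform bits. Suppose that a protocol ends with hashing, has $\ell\ge4$, accepts these devices with probability $p$, and is $\delta$-secure. Then
\[
\delta\ge\frac p4\left(1-\exp\left(-\left\lfloor\frac{\ell}{2k}\right\rfloor\left(\frac{\varepsilon}{4}\right)^k\right)\right).
\]
In particular, for fixed $\varepsilon$, if $p\ge1/2$ and $2^{-\ell}\le\delta\le1/16$, then $k=\Omega(\log(\ell/\delta))$.
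\end{thm}

The second bound needs no noise. We interpolate between honest devices, which are accepted, and constant devices, which must be rejected. Eve attacks at a point where the acceptance probability changes. The interpolation is in the spirit of Cleve's bound for coin flipping \cite{Cleve}.

\begin{thm}\label{thm:all}
Suppose that a general protocol, with any finite alphabets and $\ell\ge1$, is $\delta$-secure and accepts some system with probability $p$. Then
\[
\delta\ge\frac{p}{4(2L+1)^k}.
\]
\end{thm}

Thus a constant number of devices cannot give an error that is super-polynomially small in the number of uses, unless $p$ is equally small. If each party has a single device and queries it once, with an input of any length, then $\delta\ge p/12$. The two theorems are proven in Appendices \ref{app:hash} and \ref{app:all}.

\subsubsection*{Concluding remarks and open questions}

Security from non-signalling alone is compatible with memory, constant noise, a constant rate and continuous operation, using a number of devices that is logarithmic in the key length and in the inverse error. Our constants are not practical. The proof takes $g$ of order $N^4\eta^{-8}\log(N/\eta)$, and we have not tried to reduce it.

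Two questions remain. First, does the logarithmic lower bound hold for every noise-tolerant protocol with a constant rate? Theorem \ref{thm:all} leaves a gap of a factor $O(\log L)$. Second, what is the best possible rate? We do not claim that (\ref{eq:rate}) is optimal, even for devices without memory.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:xor}}\label{app:xor}

Fix the inputs, and write $\chi_S(p)$ for the sum inside the absolute value. Summing over the outputs of the pairs outside $S$ removes the dependence on their inputs, so we may assume that $D=S$. For $S=\emptyset$ the two sides are equal.

Consider one pair. For a setting $j\in\{0,\dots,2N-1\}$, let $a_j$ be the weight of output $0$ minus the weight of output $1$, for the party who owns that setting. By non-signalling, it does not depend on the other party's input. Each of
\[
|a_0-a_1|,\ \dots,\ |a_{2N-2}-a_{2N-1}|,\ |a_{2N-1}+a_0|
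\]
is at most twice the weight of a Bell error on the corresponding input pair. These weights sum to $\Xi_S(p)$. Going once around the chain leads from $a_u$ to $-a_u$, so $2|a_u|\le2\Xi_S(p)$.

Now let $S=S'\cup\{d\}$ with $d\notin S'$, and use induction. If we fix the inputs and outputs of pair $d$, we get a non-negative non-signalling function on $S'$. Applying $\Xi_{S'}\pm\chi_{S'}$ to it defines two functions $p_\pm(x_d,y_d|u_d,v_d)$. They are non-negative by induction and non-signalling by linearity. The case of one pair gives
\[
2(\Xi_S\pm\chi_S)(p)=(\Xi_{\{d\}}+\chi_{\{d\}})(p_\pm)+(\Xi_{\{d\}}-\chi_{\{d\}})(p_\mp)\ge0 ,
\]
as required. \qed

\section{Proof of Lemma \ref{lem:clean}}\label{app:clean}

We begin with two observations, which are also used in Appendix \ref{app:block}.

\paragraph{The free experiment.} Eve may learn something about $T$ from the fact that Bob has not yet aborted. To handle this, define the \emph{free} experiment to be the clean experiment in which Bob never aborts. The true tests are still defined, but they have no effect. If the true tests of rounds $1,\dots,t-1$ pass, then $w_{<t}$ is the same in the clean and free experiments. By (\ref{eq:causal}), every non-negative function $Y$ of $\omega$ and the outputs of rounds $1,\dots,t$ satisfies
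\begin{equation}\label{eq:free}
\E_{\rm clean}\big[\one[\text{true tests }1,\dots,t-1\text{ pass}]\cdot Y\big]\le\E_{\rm free}[Y].
\end{equation}
In the free experiment, $w_{<t}$ involves neither $T$ nor the partitions and matrices of rounds $t,\dots,L$. By (\ref{eq:causal}) again, these are jointly independent of the inputs and outputs of round $t$.

\paragraph{Sampling.} We use Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoeffding}. For $q$ samples from a population of numbers in $[0,B]$, the sample mean deviates from the population mean by at least $\eta$ in a given direction with probability at most $e^{-2q\eta^2/B^2}$.

By symmetry, $T\cap W_t$ is a uniform subset of $[k]$ given its size. Fix the inputs and outputs of round $t$ in the free experiment. Suppose that the average score over all $k$ pairs exceeds $I+2\eta$, or that the fraction of all pairs with different outputs exceeds $Q+3\eta$. Then
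\begin{equation}\label{eq:sample}
\Pr[\text{true test }t\text{ passes}]\le e^{-\eta^4k/B^2}\le(4B)^{-b}.
\end{equation}

\paragraph{The two experiments agree.} Call round $t$ \emph{bad} if all earlier true tests pass and one of the following holds.
\begin{enumerate}
\item[(a)] For some $j$, a string other than $x_{J_j}$ lies within distance $\rho b$ of $y_{J_j}$ and has the same syndrome as $x_{J_j}$.
\item[(b)] The true test passes, but for some $j$ the distance between $x_{J_j}$ and $y_{J_j}$ exceeds $\rho b$.
\end{enumerate}
Consider a run with no bad round, and a round in it before which all true tests pass. If its true test passes, then Bob decodes every block correctly, continues, and obtains Alice's key. If it fails, then either some block of $W_t$ has no candidate, or all of them are decoded correctly and Bob's test fails. He aborts in both cases. Such a run thus has the same record, and so the same probability, in the real and clean experiments.

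It remains to bound the probability that round $t$ is bad in the clean experiment. By (\ref{eq:free}) we may bound (a) and (b) in the free experiment, with the data of round $t$ fixed. A ball of radius $\rho b$ has at most $2^{h(\rho)b}$ points, so (a) has probability at most $g2^{h(\rho)b-m'}\le g\lambda$. If the overall fraction of different outputs exceeds $Q+3\eta$, then (b) has probability at most $(4B)^{-b}\le\lambda$ by (\ref{eq:sample}). Otherwise it has probability at most $g\lambda$, by Hoeffding's inequality applied to each block. Summing over $t$ gives $2gL\lambda$. \qed

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

Let the $i$'th block be $J$, in round $t$, with matrix $M$. Let $\tau$ be the first round whose true test fails. If there is none, put $\tau=L+1$ and $W_{L+1}=\emptyset$. The value of $\tau$ is determined by the random choices and by the outputs of the pairs in $T$. Runs with $\tau\le t$ contribute equally to $H_i$ and $H_{i-1}$. It is therefore enough to prove, for each of the at most $L$ values $t'\in\{t+1,\dots,L+1\}$, that
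\[
\Delta:=\Big|\Pr_{H_i}[z=1,\ \tau=t']-\Pr_{H_{i-1}}[z=1,\ \tau=t']\Big|\le\lambda .
\]

\paragraph{Step 1: isolating one round.} Fix $T$, all inputs, partitions and matrices, and the replacement strings of the blocks after the $i$'th. Put
\[
D=J\setminus(T\cup W_{t'}).
\]
Fix also all outputs of the pairs outside $D$, and the outputs of the pairs in $D$ before round $t$. These data determine $\tau$, and we consider only data for which $\tau=t'$.

Let $r\in\{0,1\}^m$ be the string used as the hash of $J$. It is $Mx_J$ in $H_i$, and uniform in $H_{i-1}$. In both experiments the record is the same function $w(r)$ of $r$ alone. Indeed, the earlier hashes involve only fixed outputs. The later hashes in passing rounds have been replaced. The syndromes of round $t'$ involve only $W_{t'}$, which is disjoint from $D$. After round $t'$ the record is empty.

Define $p^r(x_D,y_D|u'_D,v'_D)$ as follows. Take $P(x,y,1|u,v,w(r))$, let the pairs in $D$ have inputs $u'_D,v'_D$ and outputs $x_D,y_D$ in round $t$, and sum over their outputs after round $t$. The record $w(r)$ is held fixed, so it still contains the original inputs $u_D$. The function $p^r$ is non-negative. It is non-signalling by the first condition of Definition \ref{def:adv}.

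\paragraph{Step 2: bounding the parities.} The contribution of the fixed data to the difference between $H_i$ and $H_{i-1}$ is
\[
\sum_r\sum_{x_D,y_D}p^r(x_D,y_D|u_D,v_D)\left(\one[Mx_J=r]-2^{-m}\right).
\]
We expand
\[
\one[Mx_J=r]-2^{-m}=2^{-m}\sum_{\alpha\in\{0,1\}^m\setminus\{0\}}(-1)^{\alpha\cdot r+\alpha\cdot Mx_J}.
\]
Let $S_\alpha$ be the intersection of $D$ with the support of $\alpha^{\top}M$. The outputs in $J\setminus D$ contribute a fixed sign. By Lemma \ref{lem:xor}, the contribution has absolute value at most
\begin{equation}\label{eq:positive}
\sum_{\alpha\ne0}\ 2^{-m}\sum_r\Xi_{S_\alpha}(p^r).
\end{equation}

\paragraph{Step 3: removing the future.} Now sum (\ref{eq:positive}) over the fixed outputs and average it over the fixed random choices. The result is the expectation of
\[
\one[z=1,\ \tau=t']\sum_{\alpha\neq0}\prod_{d\in S_\alpha}\xi_d
\]
in a variant of $H_{i-1}$. In this variant the pairs in $D$ receive in round $t$ fresh inputs from $\pi$, independent of the announced ones. The $\xi_d$ are the scores of round $t$ for the inputs actually received.

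All terms are non-negative, so we may replace the indicator by $\one[\tau>t]$. The resulting quantity depends neither on $z$ nor on the outputs after round $t$, and (\ref{eq:causal}) applies. The announced inputs of round $t$ and the replacement strings do not occur in $w_{<t}$. The inputs actually received have the usual distribution. The expectation is therefore the same as in the clean experiment. By (\ref{eq:free}),
\[
\Delta\le\E_{\rm free}\Big[\one[\text{true test }t\text{ passes}]\sum_{\alpha\ne0}\prod_{d\in S_\alpha}\xi_d\Big].
\]

\paragraph{Step 4: sampling.} Fix the inputs and outputs of round $t$ in the free experiment, and let $\bar\xi$ be the average of the $k$ scores. Put $\zeta_d=1$ for $d\in T\cup W_{t'}$, and $\zeta_d=\xi_d$ otherwise. For $\alpha\ne0$, the support of $\alpha^\top M$ is a uniform subset of $J$. The true test does not depend on $M$. Averaging over $M$ therefore bounds the conditional expectation by
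\begin{equation}\label{eq:last}
2^m\,\E\Big[\one[\text{true test }t\text{ passes}]\prod_{d\in J}\frac{1+\zeta_d}{2}\Big].
\end{equation}

Suppose first that $\bar\xi>I+2\eta$. The product is at most $B^b$. By (\ref{eq:sample}), the quantity (\ref{eq:last}) is at most $2^bB^b(4B)^{-b}=2^{-b}\le\lambda$.

Suppose next that $\bar\xi\le I+2\eta$. Drop the indicator, and fix $T$ and $W_{t'}$. Their union has at most $2\eta k$ elements, so the average of the $\zeta_d$ is at most $I+4\eta$. Since $t'>t$, the block $J$ is still a uniform $b$-subset of $[k]$. Maclaurin's inequality says that the expected product of a uniform $b$-subset of non-negative numbers is at most the $b$'th power of their mean. Hence (\ref{eq:last}) is at most
\[
2^m\left(\frac{1+I+4\eta}{2}\right)^b\le2^{-\eta b}\le\lambda .
\]
Averaging over the data of round $t$ gives $\Delta\le\lambda$. \qed

\section{Proof of Theorem \ref{thm:hash}}\label{app:hash}

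Let $q=\lfloor\ell/(2k)\rfloor$. We may assume that $q\ge1$, and, by adding dummy uses at the end, that every device is used $L$ times. Write the honest system as $\sum_E\Pr(E)P_E$. Here $E$ contains each cell independently with probability $\varepsilon$, and $P_E$ behaves as $\mathcal{U}$ on $E$ and as $P_0$ elsewhere.

\paragraph{The form of the attack.} Let $\Lambda\subseteq E$ contain at most one cell of each device. Consider a function
\begin{equation}\label{eq:G}
G(x)=\phi(x)\,(-1)^{\sum_{e\in\Lambda}x_e},\qquad|\phi|\le1,
\end{equation}
where $\phi$ depends only on cells that strictly precede a cell of $\Lambda$ on the same device. Then $P_EG$ is time-ordered non-signalling. To see this, take one of the sums in Definition \ref{def:tons}. If it includes Alice's output in a cell of $\Lambda$, it vanishes, because flipping that output negates $G$ and preserves $P_E$. Otherwise $G$ depends on none of the summed outputs, and the condition follows from the one for $P_E$.

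Consequently, for any choice of such a function $G_{E,w}$ for each $E$ and $w$,
\[
P(x,y,z|u,v,w)=\sum_E\Pr(E)\,P_E(x,y|u,v)\,\frac{1+(2z-1)G_{E,w}(x)}{2}
\]
is a passive adversary whose marginal is the honest system. Her advantage is $\frac12|\E_{\rm real}G-\E_{\rm ideal}G|$.

We will define disjoint sets $\Lambda_1,\dots,\Lambda_q$, determined by the transcript, each with at most one cell of each device. Let $\mathcal{F}$ be the event that the protocol accepts and that some $\Lambda_i$ is contained in $E$. On $\mathcal{F}$, Eve uses the first such set. Otherwise she takes $G=0$.

Given all the data of Alice and Bob, the cells belong to $E$ independently, each with probability at least $\varepsilon/4$. This is because the likelihood of $E$ is a product over the cells, and $\mathcal{U}$ gives each output pair weight $1/4$. Therefore
\begin{equation}\label{eq:F}
\Pr[\mathcal{F}]\ge p\left(1-e^{-q(\varepsilon/4)^k}\right).
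\end{equation}
Below, $K$ is the string that appears as Alice's key in $w$.

\paragraph{Linear hashing.} We choose non-zero vectors $\alpha_1,\dots,\alpha_q\in\mathbb{F}_2^\ell$ in turn. The set $\Lambda_i$ consists of the last cell, on each device, that occurs in the linear form $\alpha_i\cdot f(x)$. Devices that do not occur contribute no cell. The earlier sets contain fewer than $\ell$ cells in total, so there is a non-zero $\alpha_i$ whose form has coefficient zero on all of them. With this choice the sets are disjoint.

Take $G=(-1)^{\alpha_i\cdot K+\alpha_i\cdot f(x)}$, which has the form (\ref{eq:G}). On $\mathcal{F}$, it equals $1$ in the real experiment and has mean $0$ in the ideal one. The advantage is $\Pr[\mathcal{F}]/2$.

\paragraph{Two-universal hashing.} The \emph{tail} consists of the last $q$ cells of $\mathcal{R}$ on each device, or all of that device's cells in $\mathcal{R}$ if it has fewer than $q$. The \emph{head} is the rest of $\mathcal{R}$. The tail has at most $\ell/2$ cells. Let $\Lambda_i$ contain the $i$'th tail cell of each device that has $q$ tail cells. Every head cell precedes a cell of $\Lambda_i$ on its device.

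If exactly one string $\hat x$ on the tail satisfies $f(x_{\rm head},\hat x)=K$, put $G=(-1)^{\sum_{e\in\Lambda_i}(x_e+\hat x_e)}$. Otherwise put $G=0$. This has the form (\ref{eq:G}).

Condition on $\mathcal{F}$, which is determined before $f$ is drawn. In the real experiment the true tail is a solution, so $G\in\{0,1\}$. By two-universality there is another solution with probability at most $2^{\ell/2-\ell}\le1/4$. Thus $G$ has mean at least $3/4$. In the ideal experiment a solution exists with probability at most $2^{\ell/2-\ell}\le1/4$. The advantage is at least $\Pr[\mathcal{F}]/4$.

\medskip
In both cases (\ref{eq:F}) gives the stated bound. Now let $p\ge1/2$ and $2^{-\ell}\le\delta\le1/16$. If $\ell\ge2k$, the bound gives $q(\varepsilon/4)^k\le16\delta$. Since $q\ge\ell/(4k)$, we get $\ell/\delta\le64k(4/\varepsilon)^k$. If $\ell<2k$, then $\log(\ell/\delta)\le2\ell<4k$. Either way, $k=\Omega(\log(\ell/\delta))$. \qed

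\section{Proof of Theorem \ref{thm:all}}\label{app:all}

We may again assume that every device is used $L$ times. Since the parties' randomness is independent, a run on a system $P$ has probability
\begin{equation}\label{eq:rect}
\omega_A(C,K_A,u|x)\;\omega_B(C,K_B,v|y)\;P(x,y|u,v),
\end{equation}
where $\omega_A$ is the product of the conditional probabilities of Alice's choices, and $\omega_B$ is that of Bob's. Let $\kappa_A,\kappa_B\in\{\pm1\}$ encode the first bits of the keys. Eve can simply compare the keys, so for every system
\begin{equation}\label{eq:correct}
\Pr[\text{accept},\ \kappa_A\ne\kappa_B]\le\delta .
\end{equation}

Let $P$ be the system that is accepted with probability $p$. For $s\in\{0,\dots,L\}^k$, let $P^s$ be obtained from $P$ by replacing all outputs of Alice's device $d$ after its first $s_d$ uses by a fixed symbol $0$. Let $p(s)$ be the probability that $P^s$ is accepted. Put $A(s)=\{d:s_d\ge1\}$, and write $\one_F$ for the indicator vector of a set $F$. Telescoping in each coordinate gives
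\begin{equation}\label{eq:tele}
p=\sum_s\ \sum_{F\subseteq A(s)}(-1)^{|F|}\,p(s-\one_F).
\end{equation}
We show that each inner sum has absolute value at most $4\delta\cdot2^{|A(s)|}$. Since $\sum_s2^{|A(s)|}=(2L+1)^k$, this proves the theorem.

\paragraph{The attack.} Fix $s$ and write $A=A(s)$. Let $\tilde u,\tilde x$ be Alice's inputs and outputs in $P$ on the cells $(d,t)$ with $t\le s_d$. The marginal $P(\tilde x,y|\tilde u,v)$ is well defined by Definition \ref{def:tons}. For $F\subseteq A$, let $\tilde x^F$ be the full output array that agrees with $\tilde x$ on the cells up to $s-\one_F$ and is $0$ elsewhere. For a function $\phi(\tilde u,\tilde x)\in[-1,1]$, define
\[
P^F_\phi(x,y|u,v)=\sum_{\tilde x}P(\tilde x,y|\tilde u,v)\,\phi(\tilde u,\tilde x)\,\one[x=\tilde x^F].
\]
Then $P^F_1=P^{s-\one_F}$ and $|P^F_\phi|\le P^F_1$.

The alternating sum $\sum_F(-1)^{|F|}P^F_\phi$ is time-ordered non-signalling. Bob's conditions hold for each term. So do the conditions for Alice's device $d$ with $t>s_d$, because no term depends on those inputs. For $t\le s_d$, the sum of $\one[x=\tilde x^F]$ over the outputs of device $d$ from use $t$ onwards does not depend on whether $d\in F$. The terms then cancel in pairs.

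It follows that, for any choice of a function $\phi_w$ for each record $w$,
\[
P(x,y,z|u,v,w)=2^{-|A|}\sum_{F\subseteq A}\frac{P^F_1+(2z-1)(-1)^{|F|}P^F_{\phi_w}}{2}
\]
is a passive adversary.

\paragraph{Its advantage.} Let $\E_F$ denote expectation in the run on $P^{s-\one_F}$, with $\tilde x$ kept as an additional hidden variable. By (\ref{eq:rect}), the probability of $(C,\tilde u,\tilde x,K_A,K_B)$ is
\[
\Big(\sum_{u\text{ extending }\tilde u}\omega_A(C,K_A,u|\tilde x^F)\Big)\Big(\sum_{v,y}\omega_B(C,K_B,v|y)\,P(\tilde x,y|\tilde u,v)\Big).
\]
Thus the two keys are independent given $(C,\tilde u,\tilde x)$. Moreover, the conditional mean $\beta(C,\tilde u,\tilde x)$ of $\kappa_B$ is determined by the second factor, so it is the same for all $F$. We put $\beta=0$ when that factor vanishes for every $K_B$. By independence, $\kappa_A\neq\kappa_B$ with conditional probability at least $(1-|\beta|)/2$. So (\ref{eq:correct}) gives
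\begin{equation}\label{eq:beta}
0\le p(s-\one_F)-\E_F\big[\one[\text{accept}]\,|\beta|\big]\le2\delta .
\end{equation}

Let Eve take $\phi_w=\one[\text{accept}]\cdot\kappa\cdot\operatorname{sgn}\beta(C,\tilde u,\tilde x)$, where $\kappa\in\{\pm1\}$ encodes the first bit of the string that appears as Bob's key in $w$. In the ideal experiment $\phi_w$ has mean zero for every $F$. In the real experiment its mean is $\E_F[\one[\text{accept}]\,|\beta|]$. Security against this adversary gives
\[
\Big|\sum_{F\subseteq A}(-1)^{|F|}\,\E_F\big[\one[\text{accept}]\,|\beta|\big]\Big|\le2\delta\cdot2^{|A|}.
\]
Together with (\ref{eq:beta}), this bounds the inner sum of (\ref{eq:tele}) by $4\delta\cdot2^{|A|}$. \qed

\end{document}
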